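\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newcommand{\Sym}{{\rm Sym}^{(\infty)}(\mathscr{Y})}
\newcommand{\Lie}{{\rm Lie}^{(\infty)}(Z,\mathscr{Y}^V)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bd}{\partial_\infty}

\title{\LARGE\bf Any nonzero analytic force gives accessibility from almost every velocity on a closed analytic manifold of negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbero Li\~n\'an studied the accessibility of affine connection control systems at nonzero velocity under the hypothesis that the connection restricts to the symmetric closure of the inputs. We ask whether the geometry alone can force this hypothesis, whatever the inputs are. For the Levi-Civita connection of a closed connected analytic manifold of negative sectional curvature it does, off a proper analytic subset: the symmetric closure of any nonzero analytic vector field has full rank off such a subset. Hence any one such force makes the system accessible outside a set of velocities of codimension at least two. The system is also controllable there if zero is interior to the convex hull of the control set. The proof rests on a structure theorem for singular analytic sets invariant under the geodesic flow and under reversal of velocities. In constant negative curvature we compute the accessibility distribution at every velocity.
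\end{abstract}

\section{Introduction}

Consider an analytic affine connection control system $\Sigma=(Q,\nabla,\mathscr{Y},U)$, with input vector fields $\mathscr{Y}=\{Y_1,\dots,Y_r\}$ and a control set $U$ whose affine hull is $\RR^r$ and whose convex hull contains zero~\cite{BuLe}. Its trajectories solve
\[\nabla_{\gamma'(t)}\gamma'(t)=u^a(t)Y_a(\gamma(t)).\]
Their velocities follow the vector fields $Z+u^aY_a^V$ on $TQ$, where $Z$ is the geodesic spray and $Y_a^V$ the vertical lift. Write $\Sym$ for the smallest real vector space of vector fields that contains $\mathscr{Y}$ and is closed under $\langle X\colon Y\rangle=\nabla_XY+\nabla_YX$.

Lewis and Murray~\cite{LM} showed that $\Sym$ decides accessibility from rest. Barbero Li\~n\'an~\cite{BL} treated the nonzero velocities in $\Sym$, assuming that $\nabla$ \textbf{restricts} to this distribution, that is, that all covariant derivatives of its sections are again sections. This looks like a strong condition on the inputs. \emph{Are there geometries in which it holds for all inputs, at least on an open dense set?}

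Flat tori, spheres and hyperbolic space give counterexamples, cf. Section~\ref{S:ex}. We prove that the answer is yes for the Levi-Civita connection of every \emph{closed} connected analytic manifold of negative curvature. There, any nonzero analytic vector field has a symmetric closure of full generic rank (Theorem~\ref{T:sym}). No genericity of the force or of the metric is assumed, and the force may have arbitrarily degenerate zeros. Accessibility follows from every velocity whose geodesic is not trapped in a certain proper analytic subset of $Q$ (Theorem~\ref{T:acc}).

The closest earlier work is in dynamics. Zeghib~\cite{Ze1} studied closed invariant $C^1$ \emph{submanifolds} of geodesic flows in negative curvature, which is the setting of geodesic foliations and of geodesically invariant distributions of constant rank. The plan of passing from a local product structure to a sphere at infinity comes from that work. For algebraic flows, and so in constant curvature, he also treated singular invariant sets~\cite{Ze2}. Lytchak~\cite{Ly}, after T\"oben~\cite{To}, excluded singular Riemannian foliations of closed negatively curved manifolds; their normal distributions are geodesically invariant, with singularities of a special kind. Filip, Fisher and Lowe~\cite{FFL} combined analytic sets with the Anosov property to study totally geodesic hypersurfaces.

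A symmetric closure need not have constant rank, and nothing is known in advance about its singularities. We therefore prove a structure theorem for singular analytic invariant sets in variable curvature (Theorem~\ref{T:str}), which to our knowledge is new. Its main step, Proposition~\ref{P:cont}, continues the product structure across the singular set, although the stable and unstable foliations are not analytic.

Section~\ref{S:not} lists the known results that we use. Section~\ref{S:inv} proves the structure theorem, and Section~\ref{S:acc} applies it to $\Sigma$. Section~\ref{S:ex} tests the hypotheses on examples.

Except in Section~\ref{S:ex}, $Q$ is a closed connected analytic Riemannian manifold of dimension $n\geq2$ and negative sectional curvature, $\nabla$ is its Levi-Civita connection, and the inputs are analytic and not all identically zero. Dimension means covering dimension.

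\section{Notation and previous concepts}\label{S:not}

\subsection{Accessibility and controllability}

\noindent\textbf{(C1)} $\Sigma$ is accessible from $v$ if and only if $\Lie_v=T_vTQ$. The rank of this distribution is constant along the flows of its vector fields~\cite{SJ,Na}.

\noindent\textbf{(C2)} If $X\in\Sym$, then $X^V\in\Lie$ and $[Z,X^V]$ projects to $-X$. The system is accessible from $0_q$ if and only if $\Sym_q=T_qQ$~\cite{LM}.

\noindent\textbf{(C3)} If the sections of a subbundle of $TQ$ are closed under the symmetric product, then $Z$ is tangent to that subbundle~\cite[Theorem~5.4]{Le}.

\noindent\textbf{(C4)} A control-affine system on a connected manifold is controllable if its Lie algebra has full rank everywhere, the recurrent points of its drift are dense, and $0\in{\rm int\,conv}(U)$~\cite{Bo}, \cite[Chapter~4]{Ju}.

\subsection{The geodesic flow}

Let $\widetilde Q$ be the universal cover, $\Gamma$ its deck group, $\bd$ its sphere at infinity, and $m=n-1$. Let $\phi_t$ be the geodesic flow on the unit tangent bundles $SQ$ and $S\widetilde Q$. Subsets of $SQ$ and their full lifts have the same name. The space $\G$ of oriented geodesics of $\widetilde Q$ is an analytic $2m$-manifold. The backward and forward endpoints identify it homeomorphically with the set of pairs $(\xi,\eta)$ of distinct points of $\bd$. We use the following standard facts~\cite{Ba,KH}.

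\smallskip
\noindent\textbf{(G1)} The strong unstable leaves in $S\widetilde Q$, which we call \textbf{horospheres}, form a continuous foliation. We give each its intrinsic metric, which $\phi_{-t}$ contracts at a uniform exponential rate. If the vectors of a horosphere $H$ have backward endpoint $\xi$, the forward endpoint identifies $H$, and each $H_t=\phi_tH$, with $\bd\setminus\{\xi\}$. As $t\to\infty$, the distance from the vector $\eta\in H_t$ to the orbit $(\xi',\eta)$ tends to zero, locally uniformly in $(\xi',\eta)\in\G$ with $\eta\ne\xi$.

\smallskip
\noindent\textbf{(G2)} The leaves $\{\xi={\rm const}\}$ and $\{\eta={\rm const}\}$ of $\G$ have continuous complementary tangent bundles $E^u$ and $E^s$. They are exchanged by reversal, and a $C^1$ curve tangent to $E^s$ stays in one leaf. Each point of $\G$ has an analytic chart $(x,y)\in\RR^m\times\RR^m$ in which the leaves $\{\xi={\rm const}\}$ are graphs $y=h_\xi(x)$. The $h_\xi$ are holomorphic on a common complex polydisc and continuous in $\xi$ for the uniform norm. This is the analytic unstable manifold theorem, obtained from the graph transform on bounded holomorphic graphs, cf.~\cite{LMM,dlL}.

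\smallskip
\noindent\textbf{(G3)} Let $v$ and $w$ lie on $(\xi,\eta)$ and $(\xi_0,\eta_0)$, and suppose that $g_i\phi_{t_i}v\to w$ with $g_i\in\Gamma$ and $t_i\to\infty$. Then $g_i(\xi,\eta)\to(\xi_0,\eta_0)$. Moreover $g_i\to\xi_0$ locally uniformly on $\bd\setminus\{\eta\}$, and $g_i^{-1}\to\eta$ locally uniformly on $\bd\setminus\{\xi_0\}$. Each $g\neq1$ in $\Gamma$ acts on $\bd$ with north--south dynamics, and an element of $\Gamma$ that fixes one of its two fixed points fixes both. Every $\Gamma$-orbit in $\bd$ is dense.

\subsection{Analytic sets}

An \textbf{analytic subset} of $SQ$ is the common zero set of a family of analytic functions defined on all of $SQ$.

\smallskip
\noindent\textbf{(A1)} An analytic subset $W\ne\emptyset$ has finitely many irreducible components, and a proper analytic subset of an irreducible one has smaller dimension. The ideal of $W$ is generated by the components of an analytic map $f\colon SQ\to\RR^l$. There is an analytic subset $W'\subset W$ of smaller dimension, the \textbf{singular set}, preserved by all analytic diffeomorphisms that preserve $W$. The set $W\setminus W'$ is a manifold of dimension $\dim W$, with tangent bundle $\ker df$ and finitely many connected components~\cite{WB,Fr,BM}.

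\smallskip
Call a locally compact set a \textbf{$b$-cycle} if it carries a mod~2 Borel--Moore class of degree $b$ that restricts to the fundamental class on each open subset that is a $b$-manifold.

\smallskip
\noindent\textbf{(A2)} Suppose that a closed subset of an analytic manifold is locally the set of points of local dimension $b$ of a real analytic set of dimension at most $b$. Then it is a $b$-cycle~\cite{BH}.

\section{Analytic sets invariant under the geodesic spray}\label{S:inv}

For $\Lambda\subset\bd$, let $\Lambda^{(2)}\subset\G$ be the set of geodesics with both endpoints in $\Lambda$. Let $W_\Lambda\subset SQ$ be the projection of the set of their unit tangent vectors. For a closed flow-invariant set $F\subset SQ$, let $R_F\subset\G$ be the set of its lifted orbits. The \textbf{slices} of a set $R\subset\G$ are $R(\xi)=\{\eta\mid(\xi,\eta)\in R\}$. Put
\[b(F)=\max_\xi\dim R_F(\xi),\qquad b(\emptyset)=-1.\]

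\begin{thm}\label{T:str}
Let $W\subset SQ$ be a nonempty analytic subset invariant under the geodesic flow and under $v\mapsto-v$. Then $\dim W=2b(W)+1$ and
\[W=W_{\Lambda_1}\cup\dots\cup W_{\Lambda_s},\]
where the $\Lambda_j\subset\bd$ are topological spheres whose largest dimension is $b(W)$.
\end{thm}

The proof occupies the rest of this section.

\subsection{Covers of horospheres}

Write $F^\delta$ for the closed $\delta$-neighbourhood of $F$. The next proof adapts the finite union argument of asymptotic dimension theory~\cite{BD}.

\begin{lem}\label{L:cov}
Let $F'\subset F$ be closed invariant sets with $b(F)\le b$ and $b(F')<b$. There is $\delta>0$ such that, for every horosphere $H$, the set $H\cap F^\delta$ is covered by locally finite families $\mathcal V_0,\dots,\mathcal V_b$ with these properties. Each family consists of disjoint open subsets of $H$ of diameter at most $1$, and the members of $\mathcal V_0$ miss $(F')^\delta$.
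\end{lem}

\begin{proof}
Call $S\subset H$ \emph{$(\delta,\epsilon)$-fine} if any two points joined by a chain in $S$ with steps at most $\delta$ are within distance $\epsilon$. Suppose that $S$ is $(\delta_1,\epsilon)$-fine, $S'$ is $(\delta_2,\delta_1/3)$-fine, and $3\delta_2\le\delta_1\le\epsilon$. Then
\begin{equation}\label{E:un}
S\cup S'\text{ is }(\delta_2,3\epsilon)\text{-fine}.
\end{equation}
Indeed, successive points of $S$ along a $\delta_2$-chain in $S\cup S'$ are within $\delta_1/3+2\delta_2\le\delta_1$. The initial and final runs in $S'$ each add at most $\delta_1/3+\delta_2$.

Say that a compact $T\subset SQ$ \emph{has $j$ colours} if for each $\epsilon>0$ there is $\delta\in(0,\epsilon]$ such that every $H\cap T^\delta$ is a union of $j$ sets that are $(\delta,\epsilon)$-fine. By~\eqref{E:un}, this property passes to finite unions.

Let $T\subset F$ be compact and contained in one foliation chart. Its intersection with a plaque has dimension at most $b$. By Ostrand's theorem~\cite{Os}, that intersection is covered by $b+1$ finite families of arbitrarily small open sets, with disjoint closures within each family. In the chart, the same families cover the intersection of $T^\delta$ with all nearby plaques when $\delta$ is small. Finitely many such choices serve for all plaques. Points of $T^\delta$ on distinct lifted plaques of one horosphere are a definite distance apart. So $T$ has $b+1$ colours, and therefore so does $F$. Likewise $F'$ has $b$ colours.

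Take $\delta_1$ and $S_1,\dots,S_b$ for $F'$ and $\epsilon=1/4$. Then take $\delta$ and $S'_0,\dots,S'_b$ for $F$ and $\epsilon=\delta_1/3$. The sets $S'_0\setminus(F')^{\delta_1}$ and $S_j\cup S'_j$, $1\le j\le b$, cover $H\cap F^\delta$ and are $(\delta,3/4)$-fine. Let $\mathcal V_0,\dots,\mathcal V_b$ consist of the open $\delta/2$-neighbourhoods of their $\delta$-chain classes.
\end{proof}

\begin{corol}\label{C:dim}
Let $F\subset SQ$ be closed and invariant.
\begin{enumerate}
\item If $B\ne\bd$ is the set of forward endpoints of a compact subset of $R_F$, then $\dim B\le b(F)$.
\item If $N\subset\bd\setminus\{\xi\}$ is a topological manifold with $\dim N>b(F)$, then for a dense set of $\eta\in N$ the orbit $(\xi,\eta)$ has a forward limit point in $SQ\setminus F$.
\end{enumerate}
\end{corol}

\begin{proof}
We may assume $F\neq\emptyset$. Apply Lemma~\ref{L:cov} with $F'=\emptyset$ and $b=b(F)$. Suppose that a compact $B\subset H$ satisfies $\phi_tB\subset F^\delta$ for all large $t$. Pulling back the covers of $H_t$ gives arbitrarily fine open covers of $B$ of multiplicity at most $b+1$. Hence $\dim B\le b$. This and (G1), with $\xi\notin B$, give the first part. It also shows that, for each $t_0$, the open set of $\eta\in N$ whose vector in $H_t$ lies outside $F^\delta$ for some $t\ge t_0$ is dense. Baire's theorem gives the second part.
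\end{proof}

\subsection{Local structure at regular points}

Let $W$ be as in Theorem~\ref{T:str}, with singular set $W'$. Put $R=R_W$, $R'=R_{W'}$, $b=b(W)$ and $d=\dim W-1$. Then $R\setminus R'$ is an analytic $d$-manifold.

\begin{lem}\label{L:tan}
For $z\in R\setminus R'$,
\[\dim(T_zR\cap E^s)\ge d-b,\quad\dim(T_zR\cap E^u)\ge d-b.\]
In particular $d\le2b$ and $\dim(T_zR\cap E^u)\le b$. If the first inequality is an equality, then $z$ has arbitrarily small open neighbourhoods $O=O_-\times O_+$ such that $R\cap O\subset O_-\times P$, with $P\subset O_+$ homeomorphic to $\RR^b$.
\end{lem}

\begin{proof}
Take a small closed disc $B\subset R$ centred at $z$ and tangent to a complement of $T_zR\cap E^s$ in $T_zR$. By (G2), the forward endpoint map is injective on $B$. Corollary~\ref{C:dim} gives $\dim B\le b$, which is the first inequality. Reversal gives the second.

If equality holds at $z$, it holds nearby by semicontinuity. So $TR\cap E^s$ is a continuous distribution transverse to $B$. Choose coordinates $(p_1,p_2)$ on $R$ with $B=\{p_1=0\}$. By Peano's theorem, radial segments in $p_1$ lift to curves tangent to this distribution. Thus every point of $R$ near $z$ has the same forward endpoint as a point of $B$. Take for $P$ a small open cell in the image of $B$, and for $O_+$ a small open set meeting that image exactly in $P$.
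\end{proof}

Until the proof of Theorem~\ref{T:str}, where it will follow by induction, we assume
\begin{equation}\label{E:ass}
b\ge1,\qquad b(W')<b.
\end{equation}
Let $A$ be the set of $(\xi,\eta)\in R\setminus R'$ such that $R(\xi)$ has local dimension $b$ at $\eta$. It is $\Gamma$-invariant, and nonempty by~\eqref{E:ass}.

In a small chart as in (G2), put $G_\xi(x)=f(x,h_\xi(x))$ with $f$ as in (A1). Let $S_\xi$ be the complex zero set of $G_\xi$. Its real points represent $R(\xi)$. Suppose that $dG_{\xi_0}$ has rank at least $m-b$ at $x_0\in S_{\xi_0}$, and choose $m-b$ components of $G_{\xi_0}$ with independent differentials there. The implicit function theorem gives the following dichotomy.

\smallskip
\noindent\textbf{(D)} In a small polydisc around $x_0$, for all $\xi$ near $\xi_0$, the corresponding components of $G_\xi$ define a connected $b$-dimensional graph $L_\xi$, continuous in $\xi$. There, $S_\xi$ either equals $L_\xi$ or has dimension less than $b$. If $x_0$ is real, $L_\xi$ is the complexification of a real graph.

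\begin{lem}\label{L:box}
The set $A$ is closed in $\G\setminus R'$, and its nonempty slices are analytic $b$-manifolds. Each $z\in A$ has arbitrarily small open neighbourhoods $O=O_-\times O_+$, disjoint from $R'$, with
\[R\cap O\subset O_-\times P,\qquad A\cap O=C\times P,\]
where $C\subset O_-$ and $P\subset O_+$ is homeomorphic to $\RR^b$. We call these neighbourhoods \textbf{boxes}.
\end{lem}

\begin{proof}
Let $z=(\xi_0,\eta_0)\in\overline A\setminus R'$. It is a limit of points at which slices of $R$ are smooth of dimension $b$. So $\dim(T_zR\cap E^u)\ge b$. By Lemma~\ref{L:tan}, this dimension is $b$ and $\dim(T_zR\cap E^s)=d-b$. Hence $dG_{\xi_0}$ has rank $m-b$ at $z$. By (D), near $z$ each $A(\xi)$ is either empty or the whole real part of $L_\xi$. The second case holds for a closed set of $\xi$. So $z\in A$, and the first assertions follow.

Take $O$ and $P$ from Lemma~\ref{L:tan}, with $O\cap R'=\emptyset$. For $\xi\in O_-$, the set $A(\xi)\cap O_+$ is closed in $P$, and open in $P$ by invariance of domain. So it is empty or equal to $P$.
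\end{proof}

\subsection{Continuation across the singular set}

The set $R'(\xi)$ may disconnect the real slice $R(\xi)$. The next lemma goes around it in the complex domain.

\begin{lem}\label{L:lim}
Let $\xi_i\to\xi_0$ and $\xi_i'\to\xi_0$. After passing to a subsequence, there is an open and closed subset $E$ of $A(\xi_0)$ such that:
\begin{enumerate}
\item on each compact subset of $\bd\setminus(\{\xi_0\}\cup R'(\xi_0))$, for large $i$,
\[A(\xi_i)\subset A(\xi_0),\qquad A(\xi_i)\cap A(\xi'_i)=E;\]
\item the closure $\overline E$ in $\bd\setminus\{\xi_0\}$ is a $b$-cycle.
\end{enumerate}
\end{lem}

\begin{proof}
Cover $\{\xi_0\}\times A(\xi_0)$ by countably many boxes around its points. Pass to a subsequence along which, for each box, each of the statements $\xi_i\in C$ and $\xi'_i\in C$ is eventually true or eventually false. Let $E$ be the set of points of $A(\xi_0)$ that lie in $A(\xi_i)\cap A(\xi_i')$ for all large $i$. By Lemma~\ref{L:box}, $E$ is open and closed in $A(\xi_0)$ and the first part holds.

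For the second part, work in a chart at any point of the leaf of $\xi_0$. Let $\X$ be an irreducible component of $S_{\xi_0}$ through a point of $E$. It has dimension $b$. The set $\X^*\subset\X$ where $dG_{\xi_0}$ has rank at least $m-b$ contains $\X\cap A(\xi_0)$. It is the complement of a proper analytic subset of $\X$, so it is connected.

Call $x\in\X^*$ \emph{persistent} if every neighbourhood of $x$ contains $b$-dimensional pieces of both $S_{\xi_i}$ and $S_{\xi'_i}$ for all large $i$. By (D), this means that in a fixed polydisc around $x$ we eventually have $S_{\xi_i}=L_{\xi_i}$ and $S_{\xi_i'}=L_{\xi'_i}$. These graphs converge to $L_{\xi_0}$, which coincides there with $\X$. So persistence is a locally constant property on $\X^*$. Also by (D), a point of $\X\cap A(\xi_0)$ is persistent exactly when it lies in $E$. Therefore $\X\cap A(\xi_0)\subset E$.

The real points of the union of all such $\X$ form a real analytic subset of $R(\xi_0)$. Outside $R'(\xi_0)$, its points of local dimension $b$ are exactly those of $E$. Since $\dim R'(\xi_0)<b$, the set of all its points of local dimension $b$ is $\overline E$. Apply (A2).
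\end{proof}

We now compare two slices that need not be close. By Lemma~\ref{L:lim}, their common part looks like a cycle at every sufficiently small scale. We push it to a nerve, in the spirit of the deformation theorem~\cite{FF}, to show that it has no boundary.

\begin{prop}\label{P:cont}
Let $N$ be a connected open subset of $A(\xi)\setminus\{\xi'\}$. If $R(\xi')$ contains a nonempty open subset of $N$, then it contains $N$.
\end{prop}

\begin{proof}
Suppose not, so that $N_0=N\setminus R(\xi')$ is open and nonempty. Put $K=A(\xi)\cap A(\xi')$. Since $\dim R'(\xi')<b$, the set $K$ contains a nonempty open subset $N_1$ of $N$. Choose a closed $b$-disc $B\subset N$ and identify it with the unit ball of $\RR^b$, in such a way that the open ball $B_{1/3}$ of radius $1/3$ meets both $N_0$ and $N_1$.

Take $\delta$ from Lemma~\ref{L:cov} for $W'\subset W$. Let $H$ be a horosphere with backward endpoint $\xi$. We regard $B$, $K$ and $A(\xi)$ as subsets of each $H_t$.

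\smallskip
\emph{Step 1. For all large $t$ and all $v\in B\subset H_t$, the following hold in the open ball of $H_t$ with centre $v$ and radius $2$:}
\begin{enumerate}
\item[(a)] \emph{outside $(W')^\delta$, the set $K$ is open and closed in $A(\xi)$;}
\item[(b)] \emph{some relatively closed $b$-cycle $\Theta\subset W^\delta$ coincides with $K$ outside $(W')^\delta$.}
\end{enumerate}

Otherwise take counterexamples $(t_i,v_i)$ with $t_i\to\infty$. Along a subsequence there are $g_i\in\Gamma$ with $g_iv_i\to v_0$. Let $\xi_0$ be the backward endpoint of $v_0$. Then $g_i\xi\to\xi_0$, and $g_i\xi'\to\xi_0$ by (G1). Apply Lemma~\ref{L:lim} to these two sequences.

The translated balls lie in one compact subset of $\bd\setminus\{\xi_0\}$. On this subset the horospheres $g_iH_{t_i}$ converge uniformly to that of $v_0$. So for large $i$, its points in $\overline E$ give vectors of $g_iH_{t_i}$ in $W^\delta$. Its points in a fixed neighbourhood of $R'(\xi_0)$ give vectors in $(W')^\delta$. On the rest of it, the first part of Lemma~\ref{L:lim} applies. Thus (a) and (b) hold for large $i$, with $\Theta$ the part of $g_i^{-1}\overline E$ in the ball. This is a contradiction.

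\smallskip
\emph{Step 2. A simplicial chain.} Take $t$ large and the cover of $H_t\cap W^\delta$ given by Lemma~\ref{L:cov}. A subordinate partition of unity defines a map $\nu$ from $H_t\cap W^\delta$ to the nerve, which has dimension at most $b$. For a $b$-simplex $\sigma$, let $\Omega_\sigma$ be the preimage of its interior. One vertex of $\sigma$ belongs to $\mathcal V_0$, so $\Omega_\sigma$ misses $(W')^\delta$.

If $\Omega_\sigma$ misses the boundary of $B$, then $K\cap B\cap\Omega_\sigma$ is a $b$-manifold by (a), and $\nu$ maps it properly to the interior of $\sigma$. Let $c_\sigma$ be the mod~2 degree of this map. Put $c_\sigma=0$ for the other $b$-simplices. Then $c=\sum c_\sigma\sigma$ is a finite chain.

On the subcomplex spanned by the members $V$ of the cover that meet $B$, define a map $p$ to $\RR^b$. It sends $V$ to a point of $V\cap B$ and is affine on simplices. By (G1), as $t\to\infty$ the diameters of the images of simplices tend to zero, and $p\circ\nu$ tends uniformly to the identity on $B$. Moreover, for large $t$, the balls of $H_t$ of radius $2$ centred in $B_{2/3}$ meet $A(\xi)$ only in the interior of $B$.

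\smallskip
\emph{Step 3. The boundary of $p_*c$ misses $B_{1/3}$.} Let $\tau$ be a $(b-1)$-simplex whose image meets $B_{1/3}$. A vertex $V$ of $\tau$ contains a point $v\in B_{2/3}$. Let $\Theta$ be the cycle given by (b) at $v$. The preimage of the open star of $\tau$ lies in $V$, hence in a compact part of the ball of radius $2$. So $\nu|_\Theta$ is proper over that star, and it pushes the class of $\Theta$ to a Borel--Moore cycle there. For each $b$-simplex $\sigma\supset\tau$ we have $\Theta\cap\Omega_\sigma=K\cap B\cap\Omega_\sigma$, so this cycle has coefficient $c_\sigma$ on $\sigma$. Therefore $\sum_{\sigma\supset\tau}c_\sigma=0$.

\smallskip
It follows that $p_*c$ has the same mod~2 multiplicity at all generic points of $B_{1/3}$. Near a fixed point of $N_0\cap B_{1/3}$, this multiplicity is $0$ for large $t$. Near a fixed point of $N_1\cap B_{1/3}$, it is the degree of $p\circ\nu|_B$, which is $1$ for large $t$. This contradiction ends the proof.
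\end{proof}

\subsection{Spheres at infinity}

\begin{prop}\label{P:sph}
Every connected component of $R\setminus R'$ that meets $A$ contains a point $(\alpha,\beta)$ with the following properties.
\begin{enumerate}
\item $\alpha$ and $\beta$ are the attracting and repelling fixed points of some $g\in\Gamma$.
\item $N=R(\alpha)$ equals $A(\alpha)$ and is homeomorphic to $\RR^b$.
\item $\Lambda=N\cup\{\alpha\}$ is a $b$-sphere, and $\Lambda^{(2)}\subset R$.
\end{enumerate}
\end{prop}

\begin{proof}
By Corollary~\ref{C:dim} applied to $W'$, the component contains some $(\xi,\eta)\in A$ with a forward limit point outside $W'$. Take $g_i$ and $(\xi_0,\eta_0)$ as in (G3). Then $(\xi_0,\eta_0)\in A$ by Lemma~\ref{L:box}. Choose a box $O$ there such that $O_-$ and $O_+$ have disjoint closures and $R\cap O$ lies in one component of $R\setminus R'$. The statement is $\Gamma$-invariant, so after translating $(\xi,\eta)$ and adjusting the $g_i$ we may assume $(\xi,\eta)\in O$. For large $i$, the element $g=g_i$ satisfies
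\[g\overline{O_-}\subset O_-,\quad g^{-1}\overline{O_+}\subset O_+,\quad g(\xi,\eta)\in O.\]
Its attracting and repelling points therefore satisfy $(\alpha,\beta)\in O$.

Applying $g$ to $C\times\{\eta\}\subset A$ gives $gC\subset C$. Applying $g^{-1}$ to $\{g\xi\}\times P\subset A$ gives $g^{-1}P\subset P$. So $(\alpha,\beta)=\lim_j(g^j\xi,g^{-j}\eta)$ lies in $A$, and $P\subset A(\alpha)$. If $\eta'\in R(\alpha)$, then $(\alpha,g^{-j}\eta')\in R\cap O$ for large $j$, so $g^{-j}\eta'\in P$. Hence
\[N=R(\alpha)=A(\alpha)=\textstyle\bigcup_{j\ge0}g^jP.\]
An increasing union of open $b$-cells is an open $b$-cell~\cite{Br}. As $N$ is closed in $\bd\setminus\{\alpha\}$, the set $\Lambda$ is its one-point compactification, a $b$-sphere.

It remains to prove $\Lambda^{(2)}\subset R$. For a dense set of $\eta\in N\setminus\{\beta\}$, the orbit $(\alpha,\eta)$ has a forward limit point outside $W'$. Fix such an $\eta$. Take new elements $g_i$ as in (G3), and a box at $(\xi_0,\eta_0)=\lim g_i(\alpha,\eta)$. For large $i$ we have $g_i\alpha\in C$, so $g_i^{-1}P$ is an open subset of $N$.

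The sequence $g_i\alpha$ is not eventually equal to $\xi_0$. Otherwise, by (G3), $g_i\beta$ would be eventually constant and so equal to its limit $\xi_0=g_i\alpha$, which is absurd. Thus there is $\xi_1\in C\setminus\{\xi_0\}$. The points $\eta_i=g_i^{-1}\xi_1$ tend to $\eta$, and $R(\eta_i)\supset g_i^{-1}P$. By Proposition~\ref{P:cont}, $R(\eta_i)$ contains a connected component of $N\setminus\{\eta_i\}$.

If $b\ge2$, this component is all of $N\setminus\{\eta_i\}$. Since $R$ is closed, we get $N\setminus\{\eta\}\subset R(\eta)$, and then $\Lambda^{(2)}\subset R$ by density.

If $b=1$, identify $N$ with $\RR$. Passing to the limit shows that $R(\eta)$ contains $(\eta,\infty)$ or $(-\infty,\eta)$. Each of these conditions on $\eta$ is closed, so one of them holds at every $\eta\in N$. Hence every interval has an open subinterval $J$ on which the same condition holds throughout. Symmetry of $R$ gives $J^{(2)}\subset R$. For $\eta\in J$, apply Proposition~\ref{P:cont} to both half-lines to get $N\setminus\{\eta\}\subset R(\eta)$. We conclude again by density.
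\end{proof}

\smallskip
\noindent\emph{Proof of Theorem~\ref{T:str}:} We use induction on $d$. If $d=0$, then $W'=\emptyset$ and $W$ is a finite union of closed orbits. So $b=0$, and each orbit together with its reverse is $W_\Lambda$ for a $0$-sphere $\Lambda$.

Let $d\ge1$. The induction hypothesis for $W'$ and Lemma~\ref{L:tan} give $b(W')<d/2\le b$, so~\eqref{E:ass} holds. Proposition~\ref{P:sph} gives $d\ge2b$, and hence $d=2b$.

Both inequalities of Lemma~\ref{L:tan} are now equalities at every $z\in R\setminus R'$. By that lemma and its reverse, a neighbourhood of $z$ in $R$ lies in a product of two $b$-cells in $\bd$. It is open in this product by invariance of domain. Thus $A=R\setminus R'$.

By Proposition~\ref{P:sph}, each component $M$ of $R\setminus R'$ meets a set $\Lambda^{(2)}\subset R$ with $\Lambda$ a $b$-sphere. This set is a $d$-manifold and is closed in $\G$. Its intersection with $M$ is therefore open and closed in $M$, so $M\subset\Lambda^{(2)}$. Each of the finitely many components of $W\setminus W'$ thus lies in some $W_\Lambda\subset W$. Adding the spheres for $W'$ completes the proof.\hfill$\blacksquare$

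\section{Description of the accessibility algebra}\label{S:acc}

\subsection{The symmetric closure}

\begin{thm}\label{T:sym}
Let $Q$ be a closed connected analytic manifold of negative curvature, and let $\mathscr{Y}$ be a family of analytic vector fields, not all zero. Then
\[Q_{\mathscr Y}=\{q\in Q\mid\Sym_q\ne T_qQ\}\]
is a proper analytic subset of $Q$. In particular, the Levi-Civita connection restricts to $\Sym$ on the open dense set $Q\setminus Q_{\mathscr Y}$.
\end{thm}

\begin{proof}
The set $Q_{\mathscr Y}$ is defined by the vanishing of all $n$-fold wedge products of elements of $\Sym$. So it is enough to show that the maximal rank $k\ge1$ of $\Sym$ is $n$. Choose $X_1,\dots,X_k\in\Sym$ with $\omega=X_1\wedge\dots\wedge X_k\not\equiv0$. Over $\{\omega\ne0\}$, these fields span a subbundle $\mathcal D$ whose sections are closed under the symmetric product. By (C3), $Z$ is tangent to its unit sphere bundle $S\mathcal D$.

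Let $W$ be the union of the irreducible components of $\{v\in SQ\mid v\wedge\omega=0\}$ on which $\omega$ does not vanish identically. It is the smallest analytic set containing $S\mathcal D$. By (A1), $W\setminus S\mathcal D=W\cap\{\omega=0\}$ has smaller dimension than $W$. Hence $\dim W=n+k-1$.

The orbit of a vector of $S\mathcal D$ lies in $W$ for a short time, and so for all time by analyticity. By minimality, $W$ is invariant under the flow and under reversal. Theorem~\ref{T:str} gives a $b$-sphere $\Lambda$ with $W_\Lambda\subset W$ and
\[2b+1=n+k-1.\]

Near any point of $Q$, divide $\omega$ by the greatest common divisor of the germs of its coefficients. The quotient vanishes only in codimension at least two, and elsewhere it defines an extension of $\mathcal D$. So $\mathcal D$ extends uniquely to an analytic subbundle over an open set $Q_1$ with $\dim(Q\setminus Q_1)\le n-2$. The lift $\widetilde Q_1$ is connected. Let $S_1$ be the unit sphere bundle of the extension over $\widetilde Q_1$. It is a $\Gamma$-invariant $(2b+1)$-manifold, closed in $S\widetilde Q|_{\widetilde Q_1}$. It is either connected or has two components exchanged by reversal.

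The unit vectors of the geodesics in $\Lambda^{(2)}$ form a $(2b+1)$-manifold $S_\Lambda$, closed in $S\widetilde Q$ and invariant under reversal. Since $\dim(W\setminus S\mathcal D)<2b+1$, a dense subset of $S_\Lambda$ lies in $S\mathcal D$. So the part of $S_\Lambda$ over $\widetilde Q_1$ is a nonempty closed subset of $S_1$. It is open in $S_1$ by invariance of domain, and therefore equals $S_1$.

The forward endpoints of $S_1$ thus form a nonempty $\Gamma$-invariant subset of $\Lambda$. By (G3), $\Lambda=\bd$. Hence $b=n-1$ and $k=n$.
\end{proof}

\subsection{Arbitrary velocities}

Let $\I\subset TQ$ be the set of velocities from which $\Sigma$ is not accessible.

\begin{thm}\label{T:acc}
Under the hypotheses of Theorem~\ref{T:sym}:
\begin{enumerate}
\item $\Sigma$ is accessible from every $v\in TQ$ whose geodesic is not contained in $Q_{\mathscr Y}$.
\item $\I$ consists of the zero vectors over $Q_{\mathscr Y}$ and the positive multiples of the vectors in finitely many sets $W_\Lambda$, possibly none. Each $\Lambda$ is a topological sphere of dimension at most $n-2$, and $\dim\I\le2n-2$.
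\item If $0\in{\rm int\,conv}(U)$, then every state in $TQ\setminus\I$ can be steered to every other state in $TQ\setminus\I$.
\end{enumerate}
\end{thm}

\begin{proof}
By (C1), $\I$ is the zero set of a family of analytic functions on $TQ$, and it is invariant under the flows of $Z$, $Y_a^V$ and $Z+u^aY_a^V$. It is also invariant under $v\mapsto sv$ for $s\neq0$, because this map multiplies $Z$ and each $Y^V_a$ by nonzero constants.

If $q\notin Q_{\mathscr Y}$ and $v\in T_qQ$, then by (C2) the vectors $X^V(v)$ and $[Z,X^V](v)$, $X\in\Sym$, span $T_vTQ$. Invariance under $Z$ now gives the first part.

By Theorem~\ref{T:sym}, $\I\cap SQ$ is a proper analytic subset of $SQ$. If it is nonempty, Theorem~\ref{T:str} applies to it. Its dimension is odd and less than $2n-1$, so at most $2n-3$. With (C2) for the zero vectors, this gives the second part.

Consequently $TQ\setminus\I$ is a connected invariant open set. The recurrent points of $Z$ are dense in it, by Poincar\'e recurrence on the compact energy levels. The third part follows from (C4).
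\end{proof}

In constant curvature the description can be made explicit. Call a compact connected totally geodesic immersed submanifold $L$ without boundary \textbf{adapted} if every $Y_a$ is tangent to it. Points and $Q$ itself are allowed.

\begin{corol}\label{C:hyp}
Suppose in addition that $Q$ has constant negative curvature. Then $v\in\I$ if and only if $v$ is tangent to an adapted $L$ with $\dim L<n$. For any $v\in TQ$, let $L$ be an adapted submanifold of least dimension tangent to $v$. Then
\[\Lie_v=\begin{cases}\RR Z(v)&\text{if all }Y_a|_L\equiv0,\\ T_vTL&\text{otherwise.}\end{cases}\]
\end{corol}

\begin{proof}
If $L$ is adapted, then $Z$ and the $Y_a^V$ are tangent to $TL$. This proves the ``if'' part.

For the converse, consider the spheres $\Lambda$ that the proof of Theorem~\ref{T:str} produces for $\I\cap SQ$. Those of dimension zero bound lifts of closed geodesics. For the others, put $\alpha=\infty$ in the half-space model. Then $N\subset\RR^{m}$ is an analytic submanifold invariant under the contracting similarity $g^{-1}$, which fixes $\beta\in N$. For $x\in N\setminus\{\beta\}$, the angle between $g^{-j}x-\beta$ and $T_\beta N$ is independent of $j$ and tends to zero. So $N$ is an affine subspace, and $\Lambda$ bounds a totally geodesic subspace $\widetilde L$.

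The $\Gamma$-translates of $\widetilde L$ form a locally finite family. Indeed, at the step of the induction where $\Lambda$ arises, their unit tangent bundles are closures of disjoint unions of components of the lifted regular set, and those components form a locally finite family. Hence $\widetilde L$ covers a compact immersed submanifold.

Keep only the maximal subspaces among all these translates, and let $q$ lie on one of them, $\widetilde L$. Since $\I$ is invariant under the flow of $Y_a^V$, the space $T_q\widetilde L+\RR Y_a(q)$ lies in the union of the finitely many tangent spaces at $q$ of the family. So it lies in one of them, which is $T_q\widetilde L$ by maximality. Thus every nonzero $v\in\I$ is tangent to an adapted submanifold of dimension less than $n$. If $0_q\in\I$, then either $\{q\}$ is adapted or some $Y_a(q)$ is a nonzero vector of $\I$. This proves the first assertion.

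For the formula, restrict $\Sigma$ to $L$. The first case is clear. In the second case with $\dim L\ge2$, apply the first assertion to $L$ and use minimality. If $\dim L=1$, then either $v\neq0$ or, by minimality, some input is nonzero at its base point. In both cases the geodesic of $v$ meets a point where the restricted system is fully actuated, and (C1) and (C2) apply.
\end{proof}

\section{Examples}\label{S:ex}

\subsection{One potential on a negatively curved manifold}

Let $Q$ be as in Theorem~\ref{T:sym}. Let $Y$ be the gradient of any nonconstant analytic function, for instance a Laplace eigenfunction, and let $U=[-\epsilon,\epsilon]$. For every $n$ and every $\epsilon>0$, Theorem~\ref{T:acc} shows that this one input connects any two states outside a set of codimension at least two.

That codimension is attained. Suppose that $Q$ has an isometric reflection with fixed hypersurface $L$, and that the function is invariant under it. Then $Y$ is tangent to $L$, so $\I$ contains $TL$, which has dimension $2n-2$.

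\subsection{Planar body with a fixed thruster}

Take the planar body of~\cite[Section~V-A]{BL} with $x$ and $y$ periodic, so that $Q$ is a flat $3$-torus. Keep only the input $Y=\cos\theta\,\partial_x+\sin\theta\,\partial_y$. Then $\nabla_YY=0$ and $\Sym=\RR Y$. Since $\nabla_{\partial_\theta}Y$ is nowhere a multiple of $Y$, the connection restricts to $\Sym$ on no open set. The angular velocity is conserved, so the system is accessible from no velocity. Negative curvature therefore cannot be weakened to nonpositive curvature.

\subsection{Central forces}

Let $\rho$ be the distance from a point. Take $\psi=\cos\rho$ on the unit sphere or $\psi=\cosh\rho$ on hyperbolic space, and let $Y={\rm grad}\,\psi$. Then $\nabla_XY=\mp\psi X$ for all $X$. So $\Sym$ has rank at most one, and $\nabla$ restricts to it on no open set. Angular momentum is conserved, and again no velocity is a point of accessibility. The hyperbolic case shows that compactness cannot be replaced by completeness.

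Finally, on any closed negatively curved $Q$, take $Y=\chi(\rho)\partial_\rho$, where $\chi\not\equiv0$ is smooth and supported in an interval of small positive radii. All iterated symmetric products are multiples of $\partial_\rho$. So Theorem~\ref{T:sym} is false for $C^\infty$ inputs.

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

On a closed connected analytic manifold of negative curvature, the hypothesis of~\cite{BL} holds on an open dense set for all nonzero analytic inputs, because their symmetric closure has full generic rank. Theorem~\ref{T:str} was used twice. Applied to the unit vectors of the symmetric closure, it gave this rank statement. Applied to the inaccessible unit vectors, it gave the description of the exceptional velocities in Theorem~\ref{T:acc} and Corollary~\ref{C:hyp}.

\subsection{Future Works}

In variable curvature we have not shown that the sets $W_\Lambda$ are unit tangent bundles of totally geodesic submanifolds. That is the missing step for extending Corollary~\ref{C:hyp}. We also do not know whether Theorem~\ref{T:sym} holds for closed quotients of irreducible symmetric spaces of noncompact type and higher rank.

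\end{document}
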